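# A short proof of structure selection consistency for partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**
He and Wang (2020) showed that penalized learning of the gradient and Hessian of a regression function separates its linear variables from its nonlinear ones with probability tending to one. We give a short, self-contained proof of this theorem for the same estimator and tuning, with errors that have only a finite variance. One variance computation shows that the excess risk of the estimator is at most of order $s^{p+6}$, where $s$ is the bandwidth and $p$ the dimension. One second difference shows that omitting a nonzero entry of the Hessian costs at least order $s^{p+4}$. The linear variables are identified by shrinking the estimator along a line. Markov's inequality is the only tail bound needed, and the original condition on the eigenvalues of the kernel matrix is replaced by a weaker one that does not involve them.

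**Keywords** Finite differences · Gradient learning · Group lasso · Partially linear models · Reproducing kernel Hilbert space (RKHS) · Selection consistency

## 1 Introduction

A regression model is easiest to interpret when its variables act linearly, and safest against misspecification when they are left unrestricted. Partially linear models (PLMs; Engle et al. 1986) allow both kinds of variable. They take the form

$$y=\mu+\mathbf x_{\mathcal L}^{\mathrm T}\boldsymbol\beta+h(\mathbf x_{\mathcal N})+\epsilon ,$$

where $\mathcal L$ and $\mathcal N$ partition the coordinates of $\mathbf x\in\mathbb R^p$ and $h$ is unspecified. The partition is seldom known in advance. Zhang et al. (2011) and Lian et al. (2015) estimated it by penalizing the components of an ANOVA or additive decomposition. Gradient learning offers a route that needs no such decomposition. Mukherjee and Zhou (2006) estimated the gradient in an RKHS under a ridge penalty and analyzed the explicit solution through empirical operators. Ye and Xie (2012) introduced a group lasso penalty, for which no explicit solution exists. They used an error decomposition and a theorem comparing the risk with the $L^2$ error. Yang et al. (2016) established variable selection consistency in this framework.

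He and Wang (2020) extended the approach to second derivatives. Their main theorem (their Theorem 2) states that the zero rows of the estimated Hessian identify the linear variables consistently. Their proof first bounds the risk, by truncating the response and applying an exponential inequality for U-statistics and a lemma from a supplementary file. It then differentiates with respect to the kernel expansion coefficients and controls the result by a second truncation and concentration argument. Finally, another supplementary lemma converts the risk bound into $L^2$ convergence of the whole Hessian. We know of no other proof. The related results of He et al. (2018, 2019) concern different estimators, which threshold the derivatives of a fitted regression function.

This paper proves the theorem of He and Wang directly. The main simplification is that the Hessian need not be shown to converge. If an entry of the fitted Hessian vanishes at a point, the corresponding second difference annihilates the fitted quadratic there, whatever its other coefficients are. It does not annihilate the true function, so the risk must be large. For the opposing upper bound, all the sampling error is carried by one average in a Hilbert space, and its variance suffices. Truncation, exponential inequalities, complexity bounds, the representer theorem and the comparison lemma all drop out.

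The individual tools are classical. The Hilbert space view of the loss follows Mukherjee and Zhou (2006), and the variance count is that of Hoeffding (1948). The passage to a point between the estimator and the truth is the convexity argument of van de Geer (2008). The shrinking step is a form of the group lasso optimality condition (Yuan and Lin 2006), used in function spaces by Bach (2008). Bounding polynomial approximation error from below by a finite difference is the easy half of the inequality of Whitney (1957). Our contribution is the short argument assembled from them.

Section 2 defines the estimator and Sect. 3 states the results. Section 4, which the proofs do not use, explains two corrections to the auxiliary risk bound of He and Wang. Section 5 concludes, and the Appendix contains the complete proofs.

## 2 Methodology

### 2.1 Preambles

Let $\mathbf x$ have distribution $\rho$ with support $\mathcal X\subset\mathbb R^p$, where $p$ is fixed, and let

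$$y=f^*(\mathbf x)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0,\qquad E\epsilon^2<\infty .$$

Write $\mathbf g^*=\nabla f^*$, $\mathbf H^*=\nabla^2f^*$ and $\mathcal S=\{1,\dots,p\}$. The linear and nonlinear variables are

$$\mathcal L^*=\{l: H^*_{ll'}\equiv0\text{ for all }l'\in\mathcal S\},\qquad \mathcal N^*=\mathcal S\setminus\mathcal L^* .$$

Let $\mathcal H_K$ be the RKHS of a continuous kernel $K$ on $\mathcal X$. Let $\mathcal F$ be the Hilbert space of pairs $F=(\mathbf g,\mathbf H)$, with $\mathbf g\in\mathcal H_K^p$ and symmetric $\mathbf H\in\mathcal H_K^{p\times p}$, normed by

$$\|F\|^2=\sum_l\|g_l\|_{\mathcal H_K}^2+\sum_{l,l'}\|H_{ll'}\|_{\mathcal H_K}^2 .$$

We take Hessian estimates to be symmetric because the loss below sees only their symmetric part. As in Sect. 2.1 of He and Wang (2020), $F^*=(\mathbf g^*,\mathbf H^*)$ belongs to $\mathcal F$ throughout.

Let $(\mathbf u,v)$ be an independent copy of $(\mathbf x,y)$. Put $\mathbf h=\mathbf u-\mathbf x$, $w=\exp(-\|\mathbf h\|^2/s^2)$ and

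$$\phi=\phi(\mathbf x,\mathbf u)=\big(\mathbf h\,K(\mathbf x,\cdot),\ \tfrac12\mathbf h\mathbf h^{\mathrm T}K(\mathbf x,\cdot)\big)\in\mathcal F .$$

The reproducing property gives $\langle F,\phi\rangle=\mathbf g(\mathbf x)^{\mathrm T}\mathbf h+\frac12\mathbf h^{\mathrm T}\mathbf H(\mathbf x)\mathbf h$. The risk of $F$ is $\mathcal E(F)=E\,w\,(y-v+\langle F,\phi\rangle)^2$. Given $(\mathbf x,\mathbf u)$, the two errors are independent and centered. Hence, with $\sigma_s^2=E(w\epsilon^2)$, the excess risk is

$$R(F):=\mathcal E(F)-2\sigma_s^2=E\,w\,\big(f^*(\mathbf x)-f^*(\mathbf u)+\langle F,\phi\rangle\big)^2 .\tag{1}$$

### 2.2 Penalized formulation

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)$. For a function of $(\mathbf x,y,\mathbf u,v)$, let $E_n$ denote its average over the $n(n-1)$ points $(\mathbf x_i,y_i,\mathbf x_j,y_j)$ with $i\ne j$. The estimator $\widehat F=(\widehat{\mathbf g},\widehat{\mathbf H})$ of He and Wang is any measurable minimizer over $\mathcal F$ of $\mathcal E_n+J$, where

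$$\mathcal E_n(F)=E_n\,w\,(y-v+\langle F,\phi\rangle)^2,\qquad J(F)=\lambda_0\sum_l\|g_l\|^2_{\mathcal H_K}+\lambda_1\sum_{l,l'}\pi_{ll'}\|H_{ll'}\|_{\mathcal H_K}.$$

The weights $\pi_{ll'}\ge0$ may depend on the data. Averaging $\pi_{ll'}$ with $\pi_{l'l}$ leaves $J$ unchanged and preserves the assumptions below, so we take the weights to be symmetric. The selected sets are

$$\widehat{\mathcal L}=\{l:\|\widehat H_{ll'}\|_{L^2(\rho)}=0\text{ for all }l'\in\mathcal S\},\qquad\widehat{\mathcal N}=\mathcal S\setminus\widehat{\mathcal L}.$$

## 3 Asymptotic theory

We keep the numbering of He and Wang (2020) for the assumptions and theorems. Limits of random quantities are in probability, and conditions over an empty index set are void.

**Assumption 1** The set $\mathcal X$ is compact, and for some constant $c_0$,

$$|f^*(\mathbf x)-f^*(\mathbf u)+\langle F^*,\phi(\mathbf x,\mathbf u)\rangle|\le c_0\|\mathbf u-\mathbf x\|^3\qquad(\mathbf x,\mathbf u\in\mathcal X).$$

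**Assumption 2** The distribution $\rho$ has a density $q$ with $|q(\mathbf x)-q(\mathbf u)|\le c_1\|\mathbf x-\mathbf u\|^\theta$ on $\mathcal X$, for some $c_1,\theta>0$.

**Assumption 3** For some constants $0<c_2\le c_3$, the probability that $c_2\le\pi_{ll'}\le c_3$ for all $l,l'\in\mathcal N^*$ tends to one.

The original Assumption 1 also asks that $\mathcal X$ be non-degenerate and $\mathbf H^*$ bounded, which we need not assume separately. The original Assumption 3 bounds the limits of the weights, and gives ours after widening $[c_2,c_3]$. Throughout, the tuning parameters are deterministic and satisfy

$$\lambda_0\asymp n^{-\frac14},\qquad\lambda_1\asymp n^{-\frac1{4(p+2)}},\qquad s^{p+6}\asymp r_n:=n^{-\frac1{4(p+2+2\theta)}} .\tag{2}$$

These are the orders of He and Wang, who write $O(\cdot)$ in their statement and take equalities in their proof. Let $W_n$ be the event that every weight is at least $c_2$ and that $\pi_{ll'}\le c_3$ for $l,l'\in\mathcal N^*$.

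**Theorem 1** *Under Assumptions 1–3 there are constants $c_4,c_5$ such that, with probability at least $P(W_n)-c_4n^{-1/2}$,*

$$0\le\mathcal E(\widehat F)-2\sigma_s^2\le c_5r_n\qquad\text{and}\qquad|\mathcal E(\widehat F)-\mathcal E(F^*)|\le c_5r_n .$$

The rate in this auxiliary result is that of He and Wang, but the statement differs in two respects. First, they claim a bound of order $(\log(4/\delta_n))^{1/2}r_n$ with arbitrary failure probability $\delta_n$, while their proof yields failure probability $\delta_n+O(n^{-1/8})$. Theorem 1 improves this to $O(n^{-1/2})$ and removes the logarithm. Second, $W_n$ bounds all the weights from below, and not only those in Assumption 3. Section 4 shows that neither the additional failure term nor the lower bound can simply be omitted. Neither point restricts the main theorem, whose remaining assumptions imply $P(W_n)\to1$.

**Assumption 4** For each $l\in\mathcal N^*$ there are $l'\in\mathcal S$ and $t>0$ with $\int_{\mathcal X\setminus\mathcal X_t}(H^*_{ll'})^2\,d\rho>0$, where $\mathcal X_t=\{\mathbf x\in\mathcal X:\operatorname{dist}(\mathbf x,\partial\mathcal X)<t\}$.

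**Assumption 5** Let $m_n=\lambda_1\min\{\pi_{ll'}:l\in\mathcal L^*,\,l'\in\mathcal S\}$, and let $\psi_{\min},\psi_{\max}$ be the extreme eigenvalues of $(K(\mathbf x_i,\mathbf x_j))_{i,j=1}^n$. Then $n^{-1/2}\psi_{\min}\psi_{\max}^{-1/2}\,m_n\to\infty$.

Assumption 4 makes each nonlinear effect visible away from the boundary. Assumption 5 places a heavy penalty on the entries that should vanish.

**Theorem 2** *Under Assumptions 1–5,*

$$P(\widehat{\mathcal L}=\mathcal L^*,\ \widehat{\mathcal N}=\mathcal N^*)\to1\qquad(n\to\infty).$$

*The conclusion still holds if Assumption 5 is weakened to $m_n\to\infty$.*

The first assertion is the main theorem of He and Wang. The second requires no extra work, and it allows the kernel matrix to be ill-conditioned or singular.

## 4 Examples

The two examples below concern only the wording of Theorem 1. In both, $p=1$, $x$ is uniform on $[0,1]$, $f^*(x)=x$, and $\epsilon$ is independent of $x$. Assumptions 1–3 hold, the last being void, and $R(F)=E\,w\langle F-F^*,\phi\rangle^2$.

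**Example 1** (The failure probability cannot be arbitrary.) Take $K(x,u)=1+xu$, $\pi_{11}=1$ and $E\epsilon^4=\infty$, and fix $n\ge2$. Put $T=E_n\,w(y-v)(u-x)$. Differentiating the objective in the direction $(1,0)\in\mathcal F$ shows that $|T|$ is at most a constant times $\|\widehat F\|$. Given the design, $T$ is an affine function of the independent errors, and the error at the smallest design point has a positive coefficient. Hence $ET^4=\infty$ and $E\|\widehat F\|^4=\infty$.

Here $\mathcal F$ is finite-dimensional and $R$ is a positive definite form in $F-F^*$, so $E\,R(\widehat F)^2=\infty$. A variable with sub-Gaussian tails has a finite second moment. Therefore some $\delta_n\in(0,1)$ satisfies

$$P\big(R(\widehat F)>n(\log(4/\delta_n))^{1/2}\big)>\delta_n .$$

Along this sequence, no bound of order $(\log(4/\delta_n))^{1/2}r_n$ holds with probability $1-\delta_n$.

**Example 2** (Assumption 3 alone does not suffice.) Take $K(x,u)=1+\min(x,u)$, $\pi_{11}=0$, and $\epsilon=\pm1$ with equal probabilities. Following He and Wang, choose $\widehat H$ in the span of the $K(x_i,\cdot)$, so that it is linear between consecutive design points. Write $w_{ij}$ for $w$ at $(x_i,x_j)$. Let $M_{ik}$ and $Z_i$ be the averages over $j\ne i$ of $w_{ij}(x_j-x_i)^k$ and $w_{ij}(x_j-x_i)^2\epsilon_j$. Each value $\widehat H(x_i)$ can be varied separately and without penalty, so

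$$\epsilon_iM_{i2}-Z_i+(\widehat g(x_i)-1)M_{i3}+\tfrac12\widehat H(x_i)M_{i4}=0 .$$

An average of $n-1$ independent variables in $[-1,1]$ deviates from its mean by more than $\tau$ with probability at most $2e^{-(n-1)\tau^2/2}$ (Hoeffding 1963). Apply this given $x_i$, with $\tau=n^{-1/3}$, and take a union bound. With probability tending to one, uniformly over $x_i\in[\frac14,\frac34]$,

$$M_{i2}\asymp s^3,\qquad M_{i4}\asymp s^5,\qquad |Z_i|+|M_{i3}|\le3n^{-1/3}.$$

Also $\sup|\widehat g|=O(n^{1/8})$, because $J(\widehat F)\le\mathcal E_n(0)\le9$. Since $n^{1/8-1/3}=o(s^3)$, it follows that $|\widehat H(x_i)|\asymp s^{-2}$ at these points.

A linear function with endpoint values $\alpha,\beta$ has mean square at least $(\alpha^2+\beta^2)/6$. Restricting (1) to $x\in[\frac14,\frac34]$ and $|u-x|\le s$ therefore gives, for some $c>0$ and with probability tending to one,

$$R(\widehat F)\ge\frac{s^5}{10e}\int_{1/4}^{3/4}\widehat H(x)^2\,dx\ge cs .$$

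This is of larger order than $r_n\asymp s^7$.

## 5 Summary

The selection theorem of He and Wang follows from two comparisons. The penalty on the rows of the linear variables diverges while the slope of the loss stays bounded in probability, so these rows vanish. The excess risk is at most of order $s^{p+6}$ while a missing nonlinear effect costs at least order $s^{p+4}$, so the other rows do not vanish. The second comparison is made entry by entry. It thus also shows that every interaction satisfying the integral condition of Assumption 4 is detected with probability tending to one.

## Appendix: technical proofs

Below, $C$ denotes a positive nonrandom constant that does not depend on $n$ and may change from line to line. Since $\mathcal X$ is compact and $K$ is continuous, $B=\sup\|\phi\|$ is finite. Assumptions 1 and 2 make $f^*$ and $q$ bounded, and in particular $Ey^2<\infty$.

**Proof of Theorem 1** Put $Q=R+J$. We first bound $Q(F^*)$. By Assumption 1,

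$$R(F^*)\le c_0^2\,(\sup q)\int_{\mathbb R^p}e^{-\|\mathbf h\|^2/s^2}\|\mathbf h\|^6\,d\mathbf h\le Cs^{p+6}.$$

As $H^*_{ll'}=0$ unless $l,l'\in\mathcal N^*$, we have $J(F^*)\le C(\lambda_0+\lambda_1)$ on $W_n$. By (2), there is thus a constant $a>0$ such that $Q(F^*)\le ar_n$ on $W_n$.

Next we isolate the sampling error. Let $z=y-v+\langle F^*,\phi\rangle$, and in the Hilbert space $\mathcal F\oplus(\mathcal F\otimes\mathcal F)$ define

$$\Psi=w\,(2z\phi,\ \phi\otimes\phi),\qquad\xi=\|E_n\Psi-E\Psi\| .$$

For $F=F^*+D$, the losses of $F$ and $F^*$ differ by

$$w(z+\langle D,\phi\rangle)^2-wz^2=\langle\Psi,(D,D\otimes D)\rangle .$$

Hence, simultaneously for all $F\in\mathcal F$,

$$R(F)-R(F^*)\le\mathcal E_n(F)-\mathcal E_n(F^*)+\xi\,(\|D\|+\|D\|^2).\tag{3}$$

Expand $E\xi^2$ as a double sum over ordered pairs of indices. Two disjoint pairs contribute zero, by independence. Each pair meets $4n-6$ ordered pairs, and each such covariance is at most $E\|\Psi\|^2\le4B^2Ez^2+B^4\le C$. Therefore

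$$E\xi^2\le\frac{4n-6}{n(n-1)}\,E\|\Psi\|^2\le\frac Cn .\tag{4}$$

Now suppose that $W_n$ holds and $Q(\widehat F)>2ar_n$. By continuity, some $F$ on the segment from $F^*$ to $\widehat F$ has $Q(F)=2ar_n$. By (2), $\lambda_0^{-1}+\lambda_1^{-2}\le Cn^{1/4}$ and $n^{-1/4}\le r_n\le1$. Since $J(F)\le2ar_n$, this gives

$$1+\|F\|^2\le1+\frac{J(F)}{\lambda_0}+\Big(\frac{J(F)}{c_2\lambda_1}\Big)^2\le Cr_nn^{1/4}.$$

The convex function $\mathcal E_n+J$ is minimized at $\widehat F$, so its value at $F$ is at most its value at $F^*$. Adding $J(F)-J(F^*)$ to both sides of (3), we obtain

$$ar_n\le Q(F)-Q(F^*)\le C\xi\,(1+\|F\|^2)\le C\xi\,r_nn^{1/4}.$$

Thus $\xi\ge n^{-1/4}/C$. By (4) and Markov's inequality, this has probability at most $Cn^{-1/2}$. On the rest of $W_n$, both $R(\widehat F)$ and $R(F^*)$ lie in $[0,2ar_n]$. By (1), both assertions hold there with $c_5=2a$. □

**Proof of Theorem 2** Since $\psi_{\min}\psi_{\max}^{-1/2}\le\psi_{\min}^{1/2}\le K(\mathbf x_1,\mathbf x_1)^{1/2}\le C$, Assumption 5 implies $m_n\to\infty$. This is the only consequence of it that we use. As $\lambda_1\to0$, every weight with an index in $\mathcal L^*$ diverges, so Assumption 3 gives $P(W_n)\to1$.

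*Linear variables.* Suppose $\mathcal L^*$ is nonempty. Let $G=(\mathbf 0,\mathbf H^0)\in\mathcal F$, where $\mathbf H^0$ agrees with $\widehat{\mathbf H}$ in the entries having an index in $\mathcal L^*$ and is zero elsewhere. For $0<\tau<1$, the form of $J$ and Minkowski's inequality give

$$J(\widehat F-\tau G)\le J(\widehat F)-\tau m_n\|G\|,\qquad\mathcal E_n(\widehat F-\tau G)\le\big(\mathcal E_n(\widehat F)^{1/2}+\tau B\|G\|\big)^2 .$$

Add these inequalities, use the minimality of $\widehat F$, divide by $\tau$, and let $\tau\downarrow0$. Minimality also gives $\mathcal E_n(\widehat F)\le\mathcal E_n(0)$, so

$$m_n\|G\|\le2B\,\mathcal E_n(0)^{1/2}\,\|G\| .$$

The variable $\mathcal E_n(0)$ has mean at most $2\operatorname{Var}(y)$, so it is bounded in probability, whereas $m_n\to\infty$. Hence $P(G=0)\to1$, and so $P(\mathcal L^*\subset\widehat{\mathcal L})\to1$.

*Nonlinear variables.* Fix $l\in\mathcal N^*$, and take $l'$ and $t$ from Assumption 4. Since $q>0$ $\rho$-almost everywhere, there is $\eta>0$ for which

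$$A=\{\mathbf x\in\mathcal X\setminus\mathcal X_t:\ q(\mathbf x)\ge2\eta,\ |H^*_{ll'}(\mathbf x)|\ge2\eta\}$$

has $\rho(A)>0$. Take $n$ so large that $3s<t$, $c_1(3s)^\theta\le\eta$ and $108c_0s\le\eta$. For $\mathbf x\in A$ and $\|\mathbf h\|\le3s$, we then have

$$\mathbf x+\mathbf h\in\mathcal X,\qquad e^{-\|\mathbf h\|^2/s^2}\,q(\mathbf x+\mathbf h)\ge e^{-9}\eta .\tag{5}$$

Let $F\in\mathcal F$ be any pair with $\|H_{ll'}\|_{L^2(\rho)}=0$. Fix $\mathbf x\in A$ with $H_{ll'}(\mathbf x)=0$, which excludes only a $\rho$-null set. With $\mathbf e_l$ the $l$th unit vector, consider the residual in (1) and its second difference:

$$\begin{aligned}d(\mathbf h)&=f^*(\mathbf x)-f^*(\mathbf x+\mathbf h)+\langle F,\phi(\mathbf x,\mathbf x+\mathbf h)\rangle,\\ \Delta d(\mathbf h)&=d(\mathbf h+s\mathbf e_l+s\mathbf e_{l'})-d(\mathbf h+s\mathbf e_l)-d(\mathbf h+s\mathbf e_{l'})+d(\mathbf h).\end{aligned}$$

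By Assumption 1, on $\|\mathbf h\|\le3s$ the function $d$ is within $27c_0s^3$ of the quadratic $\mathbf h\mapsto\langle F-F^*,\phi(\mathbf x,\mathbf x+\mathbf h)\rangle$. The second difference of that quadratic is $s^2(H_{ll'}-H^*_{ll'})(\mathbf x)=-s^2H^*_{ll'}(\mathbf x)$, whether or not $l=l'$. Thus

$$|\Delta d(\mathbf h)|\ge2\eta s^2-108c_0s^3\ge\eta s^2\qquad(\|\mathbf h\|\le s).$$

Let $\omega_p$ be the volume of the unit ball. Applying the Cauchy–Schwarz inequality to the four terms of $\Delta d$ and integrating, we get

$$\eta^2\omega_p\,s^{p+4}\le\int_{\|\mathbf h\|\le s}(\Delta d)^2\le16\int_{\|\mathbf h\|\le3s}d^2 .$$

Integrating over $\mathbf x\in A$ and using (1) and (5) yields

$$R(F)\ge\tfrac1{16}e^{-9}\eta^3\omega_p\,\rho(A)\,s^{p+4}.$$

The right-hand side does not depend on $F$. It exceeds $c_5r_n$ for large $n$, because $r_n\asymp s^{p+6}$ and $s\to0$. By Theorem 1, $R(\widehat F)\le c_5r_n$ with probability tending to one, and on that event $\|\widehat H_{ll'}\|_{L^2(\rho)}>0$. As $\mathcal N^*$ is finite, $P(\mathcal N^*\subset\widehat{\mathcal N})\to1$.

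Both $(\mathcal L^*,\mathcal N^*)$ and $(\widehat{\mathcal L},\widehat{\mathcal N})$ partition $\mathcal S$, so the two inclusions together force equality. □

## References

Bach, F. (2008). Consistency of the group Lasso and multiple kernel learning. *Journal of Machine Learning Research*, *9*, 1179–1225.

Engle, R., Granger, C., Rice, J., Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. *Journal of the American Statistical Association*, *81*, 310–320.

He, X., Wang, J. (2020). Discovering model structure for partially linear models. *Annals of the Institute of Statistical Mathematics*, *72*, 45–63.

He, X., Wang, J., Lv, S. (2018). Efficient kernel-based variable selection with sparsistency. arXiv:1802.09246.

He, X., Ge, Y., Feng, X. (2019). Structure learning via unstructured kernel-based M-regression. arXiv:1901.00615.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, *19*, 293–325.

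Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Lian, H., Liang, H., Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statistica Sinica*, *25*, 591–607.

Mukherjee, S., Zhou, D. (2006). Learning coordinate covariances via gradients. *Journal of Machine Learning Research*, *7*, 519–549.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics*, *36*, 614–645.

Whitney, H. (1957). On functions with bounded $n$th differences. *Journal de Mathématiques Pures et Appliquées*, *36*, 67–95.

Yang, L., Lv, S., Wang, J. (2016). Model-free variable selection in reproducing kernel Hilbert space. *Journal of Machine Learning Research*, *17*(82), 1–24.

Ye, G., Xie, X. (2012). Learning sparse gradients for variable selection and dimension reduction. *Machine Learning*, *87*, 303–355.

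Yuan, M., Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society Series B*, *68*, 49–67.

Zhang, H., Cheng, G., Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, *106*, 1099–1112.
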